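# The Streaming Complexity of Least Absolute Deviation Regression in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the memory needed to compute a $(1+\varepsilon)$-approximate $\ell_1$ regression fit in one pass, for every fixed number $d\ge3$ of features. It is $\tilde\Theta(\varepsilon^{-6/7})$ bits for $d=3$ and $\tilde\Theta(\varepsilon^{-2(d-1)/(d+2)})$ bits for $d\ge4$. The best previous bound, $\tilde O(\varepsilon^{-2d/(d+3)})$, comes from approximating the loss everywhere and is optimal for that task. Fitting the model is therefore polynomially cheaper than evaluating it. For $d=2$ we place the exponent between $12/17$ and $8/11$. Our algorithm is deterministic and stores a reweighted subset of the rows. Its analysis rests on an incidence bound between points and hyperplanes that can be moved without crossing many points.

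## 1 Introduction

The input to least absolute deviation (LAD) regression consists of feature vectors $a_1,\dots,a_n\in\mathbb R^d$ and labels $b_1,\dots,b_n\in\mathbb R$. The task is to solve
$$\min_{x\in\mathbb R^d} f(x):=\sum_{i=1}^n|\langle a_i,x\rangle-b_i|.$$
We study this basic robust estimator when the rows $(a_i,b_i)$ arrive once, in arbitrary order, and the algorithm must return $\tilde x$ with $f(\tilde x)\le(1+\varepsilon)\min f$.

For least squares, the Gram matrix is an exact summary. For LAD regression, the standard approach is to maintain a *subspace sketch*, which approximates $f(x)$ within a factor $1\pm\varepsilon$ for every $x$. A sample of $\tilde O(d/\varepsilon^2)$ rows suffices [CP15], and $\tilde\Omega(d^2/\varepsilon^2)$ bits are necessary once $d\gtrsim\log(1/\varepsilon)$ [Li26]. For fixed $d$, Li, Lin and Woodruff [LLW23], building on the approximation of zonoids [BLM89, Mat96], showed that the optimal sketch has $\tilde\Theta(\varepsilon^{-2d/(d+3)})$ bits and can be maintained in one pass. To our knowledge, this is also the best known bound for regression.

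A learner, however, needs only a good parameter vector. Andoni et al. [ABL+20] distinguished optimization from loss estimation for the hinge loss, and left the low-dimensional complexity of optimization open. Their low-dimensional algorithms also estimate the loss. The following examples show why the answer for LAD regression is delicate.

**Example 1.1.** Suppose that $f$ has value and curvature of order one. Points at distance much more than $\sqrt\varepsilon$ cannot both be nearly optimal, whatever rows of comparable total weight arrive later. The summary may have a large error, provided that the error varies slowly.

**Example 1.2.** If all labels so far are zero, then $f$ is linear on every ray from the origin. Later rows can force the learner to compare $f(0)$ with $f(u)$ for any $u$. The summary must then contain a subspace sketch of the features.

**Example 1.3.** If the rows are rational points with small denominators, then $f$ is affine on unusually large regions near other rational points. Later rows can test its slope on any of these regions.

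We show that the last two examples determine the complexity for all $d\ge3$. Let
$$\gamma_2=\frac8{11},\qquad\gamma_3=\frac67,\qquad\gamma_d=\frac{2(d-1)}{d+2}\quad(d\ge4).$$

**Theorem 1.4.** *For every fixed $d\ge2$, a deterministic one-pass algorithm computes a $(1+\varepsilon)$-approximate LAD solution using $\varepsilon^{-\gamma_d}\operatorname{polylog}(n/\varepsilon)$ bits.*

**Theorem 1.5.** *For every fixed $d\ge1$, a one-pass algorithm that computes a $(1+\varepsilon)$-approximate LAD solution with probability $2/3$ requires*
$$\tilde\Omega\Big(\varepsilon^{-\frac{2(d-1)}{d+2}}+\varepsilon^{-\frac{2d(d+1)}{d^2+6d+1}}\Big)$$
*bits, even when $n=\operatorname{poly}(1/\varepsilon)$.*

The resulting exponents of $1/\varepsilon$ are as follows.

| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Subspace sketch [LLW23] | $1/2$ | $4/5$ | $1$ | $8/7$ | $2d/(d+3)$ |
| Theorem 1.4 | – | $8/11$ | $6/7$ | $1$ | $2(d-1)/(d+2)$ |
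| Theorem 1.5 | $1/2$ | $12/17$ | $6/7$ | $1$ | $2(d-1)/(d+2)$ |

The exponent is thus settled in every dimension except $d=2$, where our bounds are about $0.706$ and $0.727$. For $d\ge4$, regression costs as much as a subspace sketch of the unlabeled features. We bound only space and make no claim about running time.

### 1.1 Our Techniques

**Preserving differences.** We preserve $f(x)-f(y)$, and allow an additional error proportional to the convexity gap $f(x)+f(y)-2f(\frac{x+y}2)$. This suffices for optimization and survives merge-and-reduce [BS80]. As in other discrepancy-based summaries [Mat96, KL19], we repeatedly delete a constant fraction of the rows and reweight the others. The main task is to show that the loss differences, viewed as functions of the row, lie close to a low-dimensional subspace.

**Heavy and light cells.** View rows as points and parameter vectors as hyperplanes. A segment with small convexity gap sweeps out a wedge containing few points. We can therefore slide its hyperplane into one of a few lower-dimensional families, called slices. We refine the approximation wherever the points, their projections, or the hyperplanes are concentrated. Treating heavy rows separately is a standard device, used for one-pass gradient sketches in [MWZ22]. Here it reduces the error to a count of near-incidences between well-spread points and hyperplanes.

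**Incidences next to an empty wedge.** A hyperplane that has many nearby points but few in its wedge forces the data to oscillate. The high–low method [GSW19, CPZ25] bounds how often this happens. Each wedge corresponds to a parallelogram in frequency space, and we bound their overlaps in the manner of Córdoba [Cór77].

**Lower bounds.** Appending $d+1$ rows lets us measure the slope of $f$ on any segment where it is affine. We apply this to Examples 1.2 and 1.3. The hard instance of [Li26] also uses integrality to keep residuals away from zero. In fixed dimension, we need both the points and the hyperplanes to be well spread, and Dirichlet's theorem provides this.

### 1.2 Applications

The summary $\tilde f$ that we maintain has a stronger property. Let $R$ be any convex function, possibly infinite-valued and chosen after the pass. If $\tilde x$ minimizes $\tilde f+R$ and $x^*$ minimizes $f+R$, then
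$$(f+R)(\tilde x)-(f+R)(x^*)\le\tfrac\varepsilon3\big(f(\tilde x)+f(x^*)\big).\tag{1}$$

**Regularized regression.** One summary gives $(1+\varepsilon)$-approximations for all nonnegative convex penalties and convex constraints, including the entire LAD-Lasso path.

**Quantile regression.** The loss at level $\alpha$ is $|r|/2+(\alpha-1/2)r$, and its linear part can be stored exactly. Conversely, inserting a row and its negative produces $|r|$. Both theorems therefore hold for every fixed $\alpha\in(0,1)$.

**Hinge loss.** The same decomposition gives additive error $\varepsilon$ for the average hinge loss in $\tilde O(\varepsilon^{-\gamma_d})$ bits, when the data and the $d$ parameters are bounded.

### 1.3 Preliminaries

Entries are integers with $O(\log(n/\varepsilon))$ bits, and $0<\varepsilon<1$. We write $D=d+1$, $|\cdot|$ for the Euclidean norm, and $S^d$ for the unit sphere in $\mathbb R^D$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d$. The symbol $\lessapprox$ also hides powers of $\log K$, where $K$ is the parameter of Section 2. We set $\operatorname{sgn}0=-1$.

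**Theorem 1.6** [LM15]. *Let $u_j\in\mathbb R^m$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi,u_j\rangle|\le c_j|u_j|$ for all $j$.*

**Theorem 1.7** [WD81, Hau95]. *The sets $\{g>0\}$, for $g$ in an $m$-dimensional affine space of functions, have VC dimension at most $m$. Under any probability measure, any subfamily of them has an $s$-cover of size $O_m(s^{-m})$ in symmetric difference.*

**Theorem 1.8** [Vaa79]. *Every section of $[-1/2,1/2]^N$ by a linear subspace has volume at least one. Consequently, a section of dimension at least $N/2$ contains $2^{N/2}$ points at pairwise distance $\Omega(\sqrt N)$.*

## 2 Approximating Loss Differences

Throughout this section $d\ge2$, $K$ is large, and $\mu$ is a finitely supported measure of mass at most one on $S^d$. Distances between functions are in $L^2(\mu)$. Put
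$$\tau=K^{-1/\gamma_d},\qquad E=K\tau^2,\qquad H=K^{-1/d}.$$
Thus $E$ equals $K^{-7/4}$ for $d=2$, $K^{-4/3}$ for $d=3$, and $K^{-3/(d-1)}$ for $d\ge4$. We will use
$$K^{-2}+K^{-3/(d-1)}\lesssim E,\qquad H\le K\tau,\qquad 1\le K\tau\ \text{ if }d\ge4.\tag{2}$$

### 2.1 Heavy Cells

Let $\rho$ be a finitely supported measure of mass at most one on a metric space. Suppose that $O(m)$ balls of radius $r_0\in[1/K,1]$ cover the space. Define the *scale* of $x$, with parameters $(m,r_0)$, by
$$r(x)=\max\big\{1/K,\ \sup\{r\le r_0:\rho(B(x,r))\le1/m\}\big\}.$$

**Lemma 2.1.** *The function $r$ is $1$-Lipschitz. The support of $\rho$ has a partition into $O(m\log K)$ cells, each with a dyadic scale $h$, such that the cell has diameter $O(h)$ and $r\in[h,2h)$ on it. For $h>1/K$, the restriction of $\rho$ to $\{r\ge h\}$ gives mass at most $1/m$ to each ball of radius $h/3$.*

**Proof.** The first and last claims follow from inclusions of balls. If $r(x)<2h\le r_0$, then $B(x,2h)$ has mass more than $1/m$. A maximal $4h$-separated subset of $\{h\le r<2h\}$ therefore has at most $m$ elements, and we partition this class by the nearest element. If $2h>r_0$, we use the given cover. ∎

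### 2.2 Incidences Between Light Points and Light Queries

Fix $\Delta\in[1/K,1]$ and an arithmetic progression with step $\Delta$. For $c$ in the progression, *slice $c$* is $\{w:w_1=c,\ w_D=1,\ |w|\lesssim1\}$. There are $O(1/\Delta)$ nonempty slices.

Let $\nu$ be a finitely supported probability measure on pairs $(w,v)$ such that $w$ lies in a slice, $v_D=0$, and $|v|\asymp|v_1|\asymp\Delta$. In this subsection we assume $|(z_2,\dots,z_d)|\gtrsim1$ on the support of $\mu$. Write
$$W=\langle w,z\rangle,\qquad V=\langle v,z\rangle,\qquad\omega_0=\int|V|\,\mathbf 1(|W|\le|V|)\,d\mu\,d\nu.$$
On slice $c$ we have $W=\langle\bar w,\pi_cz\rangle$, where $\bar w=(w_2,\dots,w_d,1)$ and $\pi_cz=(z_2,\dots,z_d,z_D+cz_1)$. Since $|\pi_cz|\asymp1$, the map $z\mapsto\bar z=\pi_cz/|\pi_cz|$ is $O(1)$-Lipschitz.

We use three scale functions.

- $r_\mu(z)$ is the scale for $\mu$, with parameters $(K,H)$.
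- $r_c(z)$ is the scale of $\bar z$ for the image of $\mu$ on $S^{d-1}$, with parameters $(K\Delta,(K\Delta)^{-1/(d-1)})$.
- $r_\nu(w)$ is the scale for the law of $w$, with parameters $(K,1)$. Different slices are regarded as infinitely far apart.

For $w$ in slice $c$, let $r(z,w)$ be the minimum of the three. Fix a constant $C$. For $h,\delta>1/K$, define
$$P(h,\delta)=(\mu\times\nu)\{r(z,w)\ge h,\ |W|\le2Ch,\ \delta\le|V|<2\delta\}.$$
We may assume $h\le H$ and $\theta:=K\Delta h^{d-1}\le1$, since otherwise $P(h,\delta)=0$.

We bound $P$ in two ways, both using the next lemma. For a measure $\rho$ on a sphere, let $\tilde\rho$ be the measure obtained by multiplying $z\sim\rho$ by an independent uniform number in $[1,2]$.

**Lemma 2.2.** *Let $\rho$ have mass at most one on $S^m$. Let $\lambda$ be a finite measure on $\{\xi\in\mathbb R^{m+1}:|\xi|\le\Xi\}$, where $\Xi\ge1$. Then*
$$\Big(\int|\widehat{\tilde\rho}|\,d\lambda\Big)^2\lesssim\Xi^m\sup_z\rho(B(z,1/\Xi))\cdot(\lambda\times\lambda)\{|\xi-\xi'|\le1\}.$$

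**Proof.** Let $F$ be the convolution of $\tilde\rho$ with the uniform probability density on the ball of radius $1/\Xi$. Then $|\widehat{\tilde\rho}|\lesssim|\hat F|$ on the support of $\lambda$, and
$$\|F\|_2^2\le\|F\|_\infty\lesssim\Xi^m\sup_z\rho(B(z,1/\Xi)).$$
Since $F$ is supported in the ball of radius $3$, we have $\hat F=\hat F*\Phi$ for a fixed Schwartz function $\Phi$. Hence $\sum_Q\sup_Q|\hat F|^2\lesssim\|F\|_2^2$, where $Q$ ranges over a grid of cubes of diameter one. Apply Cauchy–Schwarz to $\sum_Q\lambda(Q)\sup_Q|\hat F|$. ∎

The first bound is a discretized form of the Radon transform estimate of [OS82], applied on each slice.

**Lemma 2.3.** $P(h,\delta)\lessapprox h\theta^{-2/d}$.

**Proof.** Fix a slice $c$. Let $\nu_c$ be the restriction of $\nu$ to this slice and to $\{r_\nu\ge h\}$, and let $p_c$ be its mass. Let $\rho$ be the image under $z\mapsto\bar z$ of $\mu$ restricted to $\{r_c\ge h\}$. Majorize the indicator of an interval by a nonnegative function with compactly supported Fourier transform. The contribution of the slice is then at most
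$$O(h)\int_{|a|\le1/h}\int|\widehat{\tilde\rho}(a\bar w)|\,d\nu_c\,da.$$

For $1\le A\le1/h$, apply Lemma 2.2 to the law of $a\bar w$, with $|a|$ uniform in $[A,2A]$. By Lemma 2.1, the first factor is $O(1/\theta)$. A collision requires $|a-a'|\le1$ and $|\bar w-\bar w'|\lesssim1/A$, so the second factor is $O(p_c\Delta A^{-d}/\theta)$. Together with the trivial bound $p_c$, this bounds the average of the inner integral by
$$O\big((p_c+\Delta)\min\{1,\theta^{-1}A^{-d/2}\}\big).$$
Integration gives $\lessapprox h(p_c+\Delta)\theta^{-2/d}$. Finally, $\sum_c(p_c+\Delta)\lesssim1$. ∎

The second bound uses the wedge.

**Lemma 2.4.** *Suppose $\Delta h\le\delta\lesssim\min\{h,\Delta\}$. Let $\beta=\delta/h$, $k\in\{2,4\}$, and $j=\min\{k,(d-1)/2\}$. Then*
$$\delta^2P(h,\delta)\lessapprox h\beta^{2-k}\omega_0+X_1+X_2+X_3,$$
*where*
$$X_1=\frac hK\beta^{2-k}\delta^{\frac{3-d}2},\qquad X_2=\frac{h^{4-d}}K\beta^{\frac{9-d}2-k}\Delta^{\frac{d-3}2},\qquad X_3=\frac{h^{4-d}}K\beta^{\frac52-j}\Delta^{j-1}.$$

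**Proof.** Let $\rho$ and $\nu'$ be the restrictions of $\mu$ and $\nu$ to $\{r_\mu\ge h\}$ and $\{r_\nu\ge h\}$.

*Test functions.* Choose even, compactly supported functions $\varphi,\psi,\eta$ whose Fourier transforms decay like $\exp(-\Omega(\sqrt{|a|}))$, as follows.

- $\varphi\ge0$ equals one for $1\le|u|\le4$ and vanishes for $|u|\le1/2$.
- $\psi\ge0$ equals one on $[-4C,4C]$.
- $\eta$ is supported in $[-1/2,1/2]$, with $\int\eta=1$ and $\int u^2\eta=0$.

Then
$$P(h,\delta)\le\int\varphi(\langle v,x\rangle/\delta)\,\psi(\langle w,x\rangle/h)\,d\tilde\rho(x)\,d\nu'.$$
Put $\eta_\delta=\delta^{-1}\eta(\cdot/\delta)$ and $m_i=\int u^i\psi$. Define $\psi_0=hm_0\eta_\delta$ if $k=2$, and $\psi_0=hm_0\eta_\delta+\frac12h^3m_2\eta_\delta''$ if $k=4$. We split $\psi(\cdot/h)$ into $\psi_0$ and a remainder.

The term containing $\psi_0$ is supported where $|W|\le|V|$ and $|V|\gtrsim\delta$. Since $|\psi_0|\lesssim\beta^{1-k}$, it contributes $O(\beta^{1-k}\omega_0/\delta)$ to $P$. This is the first term of the lemma.

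By Taylor expansion, the Fourier transform $\Psi$ of the remainder satisfies
$$|\Psi(a)|\lesssim h\min\{|ah|^k,|ah|^{k-2}\}.\tag{3}$$
Apply Fourier inversion to both factors, and truncate both frequencies at $B=\delta^{-1}\log^3K$. The truncation error is smaller than any power of $1/K$. The remainder thus contributes
$$\lessapprox\int_{|a|\le B}|\Psi(a)|\ \mathbb E_{|b|\le B}\int|\widehat{\tilde\rho}(aw+bv)|\,d\nu'\,da.\tag{4}$$
Split the range of $a$ into dyadic blocks $|a|\asymp A$, with $|a|\le1$ included in the block $A=1$. Let $\lambda_A$ be the law of $\xi=aw+bv$, where $a$ is uniform in the block, $b$ is uniform in $[-B,B]$, and $(w,v)\sim\nu'$.

*Collisions.* Fix $(w',v')$, and put $\Pi=\operatorname{span}(w',v')$ and $t=\min\{1,B\Delta/A\}$. Note that $B\Delta\gtrsim1$ and $t\gtrsim\Delta$. For fixed $\xi$, the last and first coordinates show that $|\xi-a'w'-b'v'|\le1$ has probability $O(1/(AB\Delta))$ over $(a',b')$. The event is impossible unless
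$$|w-w'|\lesssim t\qquad\text{and}\qquad\operatorname{dist}(aw+bv,\Pi)\le1.$$
For fixed $w,v,b$, the second condition has probability $O(\min\{1,1/(A\operatorname{dist}(w,\Pi))\})$ over $a$.

The plane $\Pi$ is a graph of bounded slope over the first and last coordinates. It therefore has a unique point $q_c$ with those coordinates equal to $(c,1)$, and $\operatorname{dist}(w,\Pi)\gtrsim|w-q_c|$ on slice $c$. The first condition leaves $O(t/\Delta)$ slices and implies $|w-q_c|\lesssim t$. By Lemma 2.1, a ball of radius $R$ within a slice has $\nu'$-mass $O((1+R/h)^{d-1}/K)$. Summing over dyadic values $h\le R\lesssim t$, together with the ball of radius $h$, gives
$$(\lambda_A\times\lambda_A)\{|\xi-\xi'|\le1\}\lessapprox\frac1{AB\Delta}\cdot\frac t{K\Delta}\Big(1+\frac{(t/h)^{d-1}}{At}\Big)\le\frac1{KA^2}\Big(\frac1\Delta+\frac{\delta(t/h)^{d-1}}{\Delta^2}\Big).$$

*Summation.* The frequencies have norm $O(A+B\Delta)\lessapprox A+1/h$, because $\delta\ge\Delta h$. Lemmas 2.1 and 2.2 now give
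$$A\int|\widehat{\tilde\rho}|\,d\lambda_A\lessapprox\frac{(A+1/h)^{d/2}}K\Big(\Delta^{-1/2}+\frac{\delta^{1/2}}\Delta(t/h)^{\frac{d-1}2}\Big).\tag{5}$$
By (4), it remains to multiply (5) by $\delta^2$ and by the bound (3).

If $A\ge1/h$, we use $|\Psi|\lessapprox h\beta^{2-k}$, $t\le B\Delta/A$, and $A\lesssim B$. The first summand gives $\lessapprox X_1(\delta/\Delta)^{1/2}\lesssim X_1$, and the second gives $\lessapprox X_2$.

If $A<1/h$, the first summand is dominated by its value at $A=1/h$. For the second, we use
$$(Ah)^kt^{(d-1)/2}\le(Aht)^j\lessapprox(\Delta/\beta)^j,$$
which gives $X_3$. ∎

**Lemma 2.5.** $\displaystyle\int V^2\,\mathbf 1\big(|V|<|W|\le Cr(z,w)\big)\,d\mu\,d\nu\lessapprox E+K\tau\omega_0.$

**Proof.** The region $|V|\lesssim1/K$ contributes $O(E)$, and it includes all terms with $r(z,w)\lesssim1/K$. It suffices to bound $\delta^2P(h,\delta)$ for each of the $O(\log^2K)$ remaining dyadic pairs, which satisfy $\delta\lesssim\min\{h,\Delta\}$.

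Let $h_0=K^{-1/(d-1)}$, so that $h=h_0(\theta/\Delta)^{1/(d-1)}$. Lemma 2.3 gives $\delta^2P\lessapprox X_0$, where
$$X_0=\delta^2h\theta^{-2/d}=h_0^3\,\beta^2\,\theta^{\frac{d+2}{d(d-1)}}\,\Delta^{-\frac3{d-1}}.\tag{6}$$
If $\beta\le\Delta$, then $X_0\le h_0^3$ for $d\ge3$, and $X_0=\beta^2h^2/(K\Delta)\le K^{-2}$ for $d=2$. We may therefore assume $\beta>\Delta$ and apply Lemma 2.4. We take $k=2$ for $d\le6$ and $k=4$ for $d\ge7$. When $k=2$, the wedge term is at most $H\omega_0\le K\tau\omega_0$. When $j=(d-1)/2$, we have $X_3\lesssim X_2$.

For $d=2$, both $X_1$ and $X_2$ are $O(h^{3/2}/K)=O(E)$. For $d=3$, both are $O(h/K)=O(E)$.

Now let $d\ge4$, and assume $X_0>E=h_0^3$. Since $h,\Delta\gtrsim\delta$, the first expression in (6) is $O(\delta K^{-2/d})$. Hence
$$\delta\gtrsim h_0^{1+2/d},\qquad h\le h_0^{1-1/d},\qquad\beta\gtrsim h_0^{3/d}.$$
For $d\ge7$ this gives $h\beta^{-2}\lesssim1\le K\tau$, which handles the wedge term. It also gives
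$$X_1\lesssim E\,h_0^{((d-1)(d-4)-6(k-2))/(2d)}\le E.$$

The second expression in (6) gives $\beta\gtrsim\Delta^{3/(2(d-1))}$ and $\theta\gtrsim\Delta^{3d/(d+2)}$. Therefore
$$h^{4-d}/K=E\,(\Delta/\theta)^{\frac{d-4}{d-1}}\lesssim E\,\Delta^{-\frac{2(d-4)}{d+2}}.$$
It follows that $X_2\lesssim E\Delta^p$, where $p=1/2,\ 5/7,\ 17/20$ for $d=4,5,6$, and
$$p=\frac{d-3}2-\frac{2(d-4)}{d+2}-\frac34>0\qquad(d\ge7).$$
Finally, $j<(d-1)/2$ only for $d=6$ and $d\ge10$. In these cases $X_3\lesssim E\Delta^{1/2}$ and $X_3\lesssim E\Delta^{3/4}$, respectively. ∎

### 2.3 Tangential Queries

A *tangential query* is a pair $(y,v)$ with $|y|\lesssim1$ and $|v|\le1$, such that $y_i=\pm1$ and $v_i=0$ for some $i$. Writing $Y=\langle y,z\rangle$, define
$$T(z)=\tfrac12\big(|Y+V|-|Y-V|\big),\qquad\omega=\int|V|\,\mathbf 1(|Y|\le2|V|)\,d\mu.$$

**Lemma 2.6.** *For any $K^{O(1)}$ tangential queries, there is a subspace $\mathcal L$ of dimension $\lessapprox K$ such that every query satisfies $\operatorname{dist}(T,\mathcal L)^2\lessapprox E+K\tau\omega$.*

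**Proof.** We may split the points and queries into polylogarithmically many groups and add the resulting subspaces. After permuting coordinates and changing signs, assume $y_D=1$ and $v_D=0$. On the two caps where $|(z_1,\dots,z_d)|$ is a sufficiently small constant, every $T$ is linear.

Group the other points by the approximate direction of $(z_1,\dots,z_d)$, and the queries by that of $v$. Given two directions, take two orthogonal axes at $45^\circ$ to the second. One of them makes an angle of at least $45^\circ$ with the line spanned by the first. After a rotation of $\mathbb R^d$, we may thus assume $|v_1|\gtrsim|v|$ and $|(z_2,\dots,z_d)|\gtrsim1$.

Group the queries further so that $|v_1|\in[\Delta,2\Delta)$ and $\tau+\omega$ varies by a factor of at most two. If $\Delta<1/K$, the zero approximation suffices. Otherwise, it is enough to prove the bound on average over an arbitrary subset of the group. Markov's inequality then handles half of that subset, and we repeat $O(\log K)$ times.

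*Moving to a slice.* Give the arithmetic progression a uniformly random offset. Let $w=y+sv$, where $s\ge0$ is least such that $w$ lies in a slice. Then $s\in[0,1]$ has density at most two, so
$$\mathbb E_s\int V^2\,\mathbf 1(|W|\lesssim H,\ |Y|\le2|V|)\,d\mu\lesssim H\omega.\tag{7}$$
The function $G=T-V\operatorname{sgn}W$ is bounded by $2|V|$ and vanishes when $|Y|>|V|$. Partition the sphere into $O(K)$ regions of diameter $H$, and include in $\mathcal L$ all functions that are linear on each region.

On a region where $|V|$ is somewhere below a large constant times $H$, approximate $G$ by zero. The squared error is $O(H|V|)\mathbf 1(|Y|\le|V|)$.

On every other region, freeze the signs of $Y+V$, $Y-V$ and $W$ at one point. The error is $O(H)$ where $|Y\pm V|\lesssim H$, plus $O(|V|)$ where $|W|\lesssim H$. Both events imply $|Y|\le2|V|$. By (7), $\mathbb E_s\operatorname{dist}(G,\mathcal L)^2\lesssim H\omega$.

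*Approximating $V\operatorname{sgn}W$.* For each offset we are in the setting of Section 2.2, with $\nu$ uniform on the pairs $(w,v)$. The quantity $\omega_0$ is at most the average of $\omega$. Take the partitions that Lemma 2.1 gives for $r_\mu$, $r_\nu$, and every $r_c$.

Fix a slice $c$. On an $r_\mu$-cell of scale $h$, the Lipschitz property implies that either $r_c\ge h$ throughout or $r_c\lesssim h$ throughout. Keep the cells of the first kind, and partition the union of the others by the $r_c$-cells. Each resulting cell has scale comparable to $\min\{r_\mu,r_c\}$ at all its points. Add to $\mathcal L$ the linear functions restricted to each cell. The $r_\mu$-cells are shared among slices, so this adds $O(K\log K)$ dimensions in total.

For each $r_\nu$-cell, of scale $h$ in slice $c$, choose a representative $w_0$. Let $Z$ be the union of the point cells for slice $c$ whose scale exceeds $h$. Add the $D$ functions $z_i\operatorname{sgn}\langle w_0,z\rangle\mathbf 1_Z$. This adds another $O(K\log K)$ dimensions.

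For a query in this cell, replace $\operatorname{sgn}W$ by $\operatorname{sgn}\langle w_0,z\rangle$ on $Z$. On each remaining point cell, replace it by its value at one point. The product of this function with $V$ lies in $\mathcal L$, and the sign is wrong only where $|W|\le Cr(z,w)$, for a constant $C$. The squared error from $|W|\le|V|$ is bounded by (7), and the rest by Lemma 2.5. Averaging over the offset completes the proof. ∎

### 2.4 General Queries

**Lemma 2.7.** *For a hyperplane $U$ through the origin and $m\ge1$, there is a subspace $\mathcal L$ of dimension $O(m)$ such that $\operatorname{dist}(|\langle y,\cdot\rangle|,\mathcal L)^2\lesssim|y|^2m^{-3/(d-1)}$ for all $y\in U$.*

**Proof.** By homogeneity, we may restrict $y$ to one facet of a unit cube centered at the origin in $U$. Apply Theorem 1.7, with $s=m^{-1/(d-1)}$, to the normalized sum of $\mu$ and the uniform measure on $S^d$. We obtain $O(m)$ centers. Every $y$ has a center $y_0$ with $|y-y_0|\lesssim s$ whose signs differ from those of $y$ on $\mu$-mass $O(s)$. The approximation $\langle y,z\rangle\operatorname{sgn}\langle y_0,z\rangle$ has squared error $O(s^3)$. ∎

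Define
$$J_\mu(w,w')=\int\big(|\langle w,z\rangle|+|\langle w',z\rangle|-|\langle w+w',z\rangle|\big)\,d\mu.$$
The integrand is $2\min\{|\langle w,z\rangle|,|\langle w',z\rangle|\}$ if the two signs differ, and zero otherwise.

**Theorem 2.8.** *Given $K^{O(1)}$ pairs $(w,w')$ in the unit ball with $w_D=w_D'$, there is a subspace $\mathcal L$ of dimension $\lessapprox K$ such that every pair satisfies*
$$\operatorname{dist}\big(|\langle w',\cdot\rangle|-|\langle w,\cdot\rangle|,\ \mathcal L\big)^2\lessapprox K\tau\big(\tau+J_\mu(w,w')\big).$$

**Proof.** Let $p$ be the point of $[w,w']$ nearest the origin. Discard the parts of the segment within $1/K$ of $\{w,w',p\}$, at a cost of $O(K^{-2})$. Cut the rest into $O(\log K)$ pieces, each of length at most $c_0$ times its distance to $\{w,w',p\}$, for a small constant $c_0$. By the triangle inequality, it suffices to approximate the difference across each piece $[w_-,w_+]$.

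The piece has length at most $c_0|w_-|$. Let $\ell$ be a signed coordinate with $\ell(w_-)=\|w_-\|_\infty$. Put $\ell_\pm=\ell(w_\pm)$ and $y_\pm=w_\pm/\ell_\pm$. For any $y_0\in[y_-,y_+]$, with $Y_\bullet=\langle y_\bullet,z\rangle$,
$$|\langle w_+,z\rangle|-|\langle w_-,z\rangle|=\ell_+(|Y_+|-|Y_0|)+\ell_-(|Y_0|-|Y_-|)+(\ell_+-\ell_-)|Y_0|.\tag{8}$$

The first two terms are multiples of tangential queries. Near the piece, the map $u\mapsto u/\ell(u)$ distorts ratios of lengths along the line by a factor $1+O(c_0)$, unless it is constant. So if $V\ne0$ and $|Y|\le2|V|$ for either query, then $\langle\cdot,z\rangle$ vanishes on the line within two piece lengths of the piece. It then has opposite signs at $w$ and $w'$, and magnitude $\gtrsim\ell_-|V|$ at both. Thus $\ell_-\omega\lesssim J_\mu(w,w')$, and Lemma 2.6 handles these terms.

For the last term, let $\sigma=|\log(\ell_+/\ell_-)|$, so that $|\ell_+-\ell_-|\lesssim\sigma$. If $\sigma\le2/K$, discard the term. Otherwise round $\sigma$ down to a power of two.

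Since $w_-$ and $w_+$ have the same last coordinate, the last coordinates of $y_-$ and $y_+$ are either zero or differ by a factor of at least $e^\sigma$. We can therefore choose $y_0$ with last coordinate either at most $1/K$ in magnitude or equal to $\pm e^{i\sigma}$, for an integer $|i|\lessapprox1/\sigma$. So $y_0$ is within $1/K$ of one of $\lessapprox1/\sigma$ hyperplanes through the origin, which depend only on $\sigma$ and $\ell$.

Apply Lemma 2.7 to each hyperplane with $m=\sigma K$. The total dimension over all $\sigma$ and $\ell$ is $\lessapprox K$. The squared error is at most a constant times
$$K^{-2}+\sigma^2(\sigma K)^{-3/(d-1)}\lesssim K^{-2}+K^{-3/(d-1)}\lesssim E.\qquad∎$$

## 3 Streaming Algorithm and Analysis

For an LAD loss $f$, put
$$J_f(x,y)=f(x)+f(y)-2f\big(\tfrac{x+y}2\big),\qquad M_f(x,y)=\varepsilon\big(f(x)+f(y)\big)+J_f(x,y).$$

**Definition 3.1.** An LAD loss $f+g$ is *$\zeta$-close* to $f$ if, for all $x$ and $y$,
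$$|g(x)|\le\zeta f(x)\qquad\text{and}\qquad|g(x)-g(y)|\le\zeta M_f(x,y).$$

Closeness is preserved under sums of losses. It also composes.

**Lemma 3.2.** *If $f'$ is $\zeta$-close to $f$ and $f''$ is $\zeta'$-close to $f'$, then $f''$ is $(\zeta+\zeta'+3\zeta\zeta')$-close to $f$.*

**Proof.** Let $u=(x+y)/2$. Checking one row at a time gives $J_f(x,u)+J_f(u,y)\le J_f(x,y)$. Together with convexity, this gives $M_f(x,u)+M_f(u,y)\le2M_f(x,y)$. Hence $J_{f'}\le J_f+2\zeta M_f$ and $M_{f'}\le(1+3\zeta)M_f$. Now apply the triangle inequality. ∎

**Lemma 3.3.** *For $\zeta\in(0,1)$ there is $N_0=\tilde O((\zeta^2\varepsilon)^{-\gamma_d})$ with the following property. Any $N\ge N_0$ rows can be multiplied by factors in $[0,2]$, at least $N/8$ of them zero, so that the new loss is $\zeta$-close to the old one. Each factor has $O(\log\frac2{\zeta\varepsilon})$ bits.*

**Proof.** It suffices to achieve $O(\zeta)$-closeness. Write $z_i=(a_i,-b_i)$ and $f(w)=\sum_i|\langle z_i,w\rangle|$, where parameters correspond to $w=(x,1)$. Let $w^*$ be an optimal parameter.

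Assume first that the rows span $\mathbb R^D$. By John's theorem we may change coordinates so that $f(w)\asymp|w|$, and hence $S:=\sum_i|z_i|\asymp1$. After a rotation, all parameters again have the same last coordinate. Let $\mu$ give mass $|z_i|/S$ to $z_i/|z_i|$. Let $I$ be the set of rows with $|z_i|\le2S/N$, so that $|I|\ge N/2$.

Apply Theorem 2.8 to a $\tau$-net of the pairs with $w_D=w'_D$ and $\max\{|w|,|w'|\}=1$. Take $K=N/\operatorname{polylog}N$, so that $\dim\mathcal L\le N/100$. Associate with a function $F$ on the sphere the vector $(|z_i|F(z_i/|z_i|))_{i\in I}$. Its norm is $O(\|F\|_{L^2(\mu)}/\sqrt N)$.

Now apply Theorem 1.6. Use $c_j=0$ for a basis of $\mathcal L$ and for $|\langle w^*,\cdot\rangle|$. Use $c_j=\Theta(\sqrt{\log N})$ for the $N^{O(1)}$ approximation residuals. Set $\chi_i=0$ outside $I$. After possibly negating $\chi$, at least $N/8$ of its coordinates equal $-1$. The function $g(w)=\sum_i\chi_i|\langle z_i,w\rangle|$ satisfies $g(w^*)=0$ and, on the net,
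$$|g(w)-g(w')|\le L\sqrt{\tau(\tau+J_f(w,w'))}\le\zeta\big(\tau+J_f(w,w')\big)+L^2\tau/\zeta,$$
where $L=\operatorname{polylog}N$.

Choose $N_0$ so that $L^2\tau\le\zeta^2\varepsilon$. Both $g$ and $J_f$ are $O(1)$-Lipschitz, and $f(w)+f(w')\gtrsim1$ on normalized pairs. By homogeneity, $|g(w)-g(w')|\lesssim\zeta M_f(w,w')$ for all pairs of parameters. Taking $w'=w^*$ gives $|g(w)|\lesssim\zeta f(w)$.

If the rows do not span, append small multiples of the coordinate vectors, keep them outside $I$, and let the multiples tend to zero. A limit point of the resulting vectors $\chi$ has the same properties.

Finally, round the factors $1+\chi_i$ to multiples of the largest power of two below $\zeta\varepsilon$. Zeros are preserved, and $g(w)$ changes by at most $\zeta\varepsilon f(w)$. ∎

> **Algorithm 1: One-pass LAD regression**
>
> 1. Set $\zeta=c/\log(2n)$ for a small constant $c$, and take $N_0$ from Lemma 3.3. Start with unoccupied buffers $B_0,B_1,\dots$.
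> 2. For each arriving row, let $S$ consist of that row and set $i=0$.
>    - While $B_i$ is occupied, move its rows into $S$, apply Lemma 3.3 until $|S|\le N_0$, and increment $i$.
>    - Store $S$ in $B_i$.
> 3. Return a minimizer of the loss $\tilde f$ of all stored rows.

**Theorem 1.4 (restated).** *For every fixed $d\ge2$, a deterministic one-pass algorithm computes a $(1+\varepsilon)$-approximate LAD solution using $\varepsilon^{-\gamma_d}\operatorname{polylog}(n/\varepsilon)$ bits.*

**Proof.** Algorithm 1 has $O(\log n)$ levels, and each merge uses at most six reductions. By Lemma 3.2 and induction on the level, $\tilde f$ is $\frac14$-close to $f$.

Let $R,\tilde x,x^*$ be as in (1), and let $\Gamma$ be its left side. Convexity of $R$ and optimality of $x^*$ give $J_f(\tilde x,x^*)\le\Gamma$. Optimality of $\tilde x$ gives
$$\Gamma\le\tfrac14M_f(\tilde x,x^*)\le\tfrac\varepsilon4\big(f(\tilde x)+f(x^*)\big)+\tfrac14\Gamma.$$
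This proves (1), and $R=0$ gives the approximation guarantee.

The algorithm stores $O(N_0\log n)$ rows, each with $\operatorname{polylog}(n/\varepsilon)$ bits. It finds the factors in Lemma 3.3 by exhaustive search. After homogenization, closeness is a system of piecewise linear inequalities in $2d+1$ variables. It can be checked by enumerating the rays of a hyperplane arrangement, using polylogarithmic additional space. The final minimizer is found by enumerating vertices in the same way. ∎

## 4 Lower Bounds

### 4.1 Reading Slopes from a Solver

Fix an algorithm that uses $S$ bits and succeeds with probability $2/3$.

**Lemma 4.1.** *Fix $\operatorname{poly}(1/\varepsilon)$ segments $[p,q]$ in a ball of radius $O(1)$ about the origin. Consider $\operatorname{poly}(1/\varepsilon)$ rows of total norm $O(1)$ whose loss $f$ is affine on each segment. There is a randomized message of $O(S\log(1/\varepsilon))$ bits that, with probability $1-\varepsilon$, determines every $f(q)-f(p)$ within $O(\varepsilon)$.*

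**Proof.** Let the constant $L\ge1$ bound the Lipschitz constant of $f$. Choose an orthonormal basis with $u_1=(q-p)/|q-p|$. For $|c|\le L$, append rows with loss
$$R_c(x)=(L-\tfrac c2)|\langle u_1,x-p\rangle|+(L+\tfrac c2)|\langle u_1,x-q\rangle|+L\sum_{i\ge2}|\langle u_i,x-p\rangle|.$$
The optimum is $O(1)$, so a successful run has additive error $O(\varepsilon)$. All near-minimizers have norm $O(1)$. The same guarantee therefore holds after all rows are rounded to $O(\log(1/\varepsilon))$ bits and scaled to integers.

Projection onto $[p,q]$ does not increase $f+R_c$. On the segment this function has slope $s-c$, where $s$ is the slope of $f$. The half of the segment containing the projected output thus reveals the sign of $s-c$, whenever $|s-c||q-p|$ exceeds a large constant times $\varepsilon$. Trying all $c$ in an $\varepsilon$-grid determines $s|q-p|$ within $O(\varepsilon)$.

The message consists of the states of $O(\log(1/\varepsilon))$ independent runs on the rows of $f$. Continue each run with every suffix, take majority votes, and apply a union bound. ∎

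We also need two classical discrepancy estimates [Ale90, BLM89]. The second underlies the sketching lower bound of [LLW23]. We include a short proof.

**Lemma 4.2.** *Let $\xi_1,\dots,\xi_N\in[1,2]^m$ be $h$-separated, let $z_i=(\xi_i,1)$, and suppose $\sum_i\chi_iz_i=0$. For $w$ uniform on the boundary of $[-1,1]^{m+1}$,*
$$\mathbb E\Big(\sum_i\chi_i\operatorname{sgn}\langle w,z_i\rangle\Big)^2\gtrsim h|\chi|^2,\qquad\mathbb E\Big(\sum_i\chi_i|\langle w,z_i\rangle|\Big)^2\gtrsim h^3|\chi|^2.$$

**Proof.** Identify $\chi$ with the signed measure $\sum_i\chi_i\delta_{\xi_i}$. Evaluate the sums at $w=(u,-t)$ with $|u|=1$. Both vanish for $|t|>2\sqrt m$, so it suffices to bound their squared integrals over $(u,t)$. Their Fourier transforms in $t$ have modulus $2|\hat\chi(au)|/|a|^p$, with $p=1$ and $p=2$, respectively.

Let $\eta_h$ be a fixed smooth probability density, rescaled to be supported in the ball of radius $h/2$. By Plancherel and polar coordinates, each squared integral is a constant times
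$$\int\frac{|\hat\chi(\xi)|^2}{|\xi|^{m-1+2p}}\,d\xi\gtrsim h^{m-1+2p}\|\chi*\eta_h\|_2^2\gtrsim h^{2p-1}|\chi|^2.$$
The first inequality uses the decay of $\hat\eta_h$. The second uses the disjoint supports of the translates. ∎

### 4.2 Rational Points and Hyperplanes

**Lemma 4.3.** *For large $Q$, let $h=Q^{-(d+1)/d}$ and $\delta=1/(2Q^2\log^2Q)$. There are $N\asymp Q^{d+1}$ vectors $z_i\in[1,2]^D$, a set $\mathcal W$ of $Q^{O(1)}$ vectors of norm $\Theta(1)$, and a subspace $U\subseteq\mathbb R^N$ of dimension at least $N/2$, such that:*

1. *$|\langle w,z_i\rangle|\ge\delta$ for all $w\in\mathcal W$ and all $i$.*
2. *For every $\chi\in U$, some $w\in\mathcal W$ satisfies $|\sum_i\chi_i\operatorname{sgn}\langle w,z_i\rangle|\gtrsim\sqrt h\,|\chi|$.*

**Proof.** By Dirichlet's theorem, every $y\in\mathbb R^d$ has a positive integer $q\le Q$ and $p\in\mathbb Z^d$ with $\|qy-p\|_\infty\le Q^{-1/d}$. If $y$ is uniform in a cube with integer vertices, the least such $q$ takes any given value with probability at most $2^d/Q$. So half of $[1,2]^d$ lies within $O(h)$ of rational points of that cube with denominator at most $Q$. A maximal $h$-separated set of such points has size $N\asymp h^{-d}$. Call its elements $\xi_i$, and set $z_i=(\xi_i,1)$.

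Let $Q'=Q\log^2Q$, and take $w$ as in Lemma 4.2. Apply Dirichlet's theorem with parameter $Q'$ to the $d$ free coordinates of its facet. Add $\delta=1/(2QQ')$ to the last coordinate of the result, and call this vector $\tilde w$. Let $\mathcal W$ be the set of all such vectors. Before the shift, each inner product with a $z_i$ is zero or at least $1/(QQ')$ in magnitude. This proves the first claim. The bound on the distribution of the denominator also gives
$$\mathbb E|w-\tilde w|\lesssim(Q')^{-(d+1)/d}\log Q'+\delta=o(h).$$

A sign changes under this rounding only if $|\langle w,z_i\rangle|\lesssim|w-\tilde w|$. Fix $s\in(0,1)$. The event $|w-\tilde w|\le sh$ contributes $O(Nsh)$ to the expected number of changes. Outside this event, separation of the points bounds their number by $O(N(|w-\tilde w|+h))=O(N|w-\tilde w|/s)$. Letting $s$ tend to zero slowly, the expected number of changes is $o(Nh)$.

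The positive semidefinite quadratic form
$$\chi\mapsto\mathbb E\Big(\sum_i\chi_i\big(\operatorname{sgn}\langle w,z_i\rangle-\operatorname{sgn}\langle\tilde w,z_i\rangle\big)\Big)^2$$
therefore has trace $o(Nh)$. It is at most $o(h)|\chi|^2$ on a subspace of dimension at least $3N/4$. Let $U$ be the intersection of this subspace with $\{\sum_i\chi_iz_i=0\}$. Lemma 4.2 and the triangle inequality give the second claim. ∎

**Proof of Theorem 1.5.** The first term is constant for $d=1$. For $d\ge2$, take $N$ points of $[1,2]^{d-1}$ with separation $h\asymp N^{-1/(d-1)}$, and put $z_i=(\xi_i,1)$. Theorem 1.8 gives $2^{N/2}$ vectors $\chi\in[-1/2,1/2]^N$ with $\sum_i\chi_iz_i=0$ and pairwise distances $\Omega(\sqrt N)$. For each, use features $(1+\chi_i)z_i/N$ and labels zero.

By Lemma 4.2, any two of these losses differ by
$$\Omega\big(h^{3/2}N^{-1/2}\big)=\Omega\big(N^{-\frac{d+2}{2(d-1)}}\big)$$
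somewhere on the boundary of $[-1,1]^d$. Choose $N$ so that this is a large constant times $\varepsilon$. Apply Lemma 4.1 to the segments $[0,u]$, for $u$ in an $\varepsilon$-net of that boundary. The message identifies $\chi$, so $S\log(1/\varepsilon)\gtrsim N$.

For the second term, take the configuration of Lemma 4.3, and apply Theorem 1.8 to $U$. For each $\chi$ in the resulting packing and each coordinate $j\in[D]$, fix a coordinate $j'\ne j$ and define
$$f_{\chi,j}(w)=\frac1N\sum_i\frac{1+\chi_i}{z_{ij'}}\,|\langle w,z_i\rangle|\qquad\text{on }\{w_j=1\}.$$
This is an LAD loss with $d$ features. Let $w\in\mathcal W$, and let $j$ index its largest coordinate in absolute value. The loss is affine on a segment of length $\Theta(\delta)$ from $w/w_j$ in direction $e_{j'}$, where its slope is
$$\frac{\operatorname{sgn}w_j}N\sum_i(1+\chi_i)\operatorname{sgn}\langle w,z_i\rangle.$$
For any two members of the packing, the increments along one of these segments differ by
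$$\Omega\big(\delta\sqrt{h/N}\big)=\Omega\Big(N^{-\frac{d^2+6d+1}{2d(d+1)}}\big/\log^2N\Big).$$
Choose $Q$ so that this is a large constant times $\varepsilon$. The $D$ messages from Lemma 4.1 identify $\chi$, so again $S\log(1/\varepsilon)\gtrsim N$. ∎

## References

- [ABL+20] A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. P. Woodruff. Streaming complexity of SVMs. *APPROX/RANDOM*, 2020.
- [Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.
- [BLM89] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- [BS80] J. L. Bentley, J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- [Cór77] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.
- [CP15] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
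- [CPZ25] A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025.
- [GSW19] L. Guth, N. Solomon, H. Wang. Incidence estimates for well spaced tubes. *GAFA*, 2019.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- [KL19] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- [Li26] Y. Li. A near-optimal lower bound for $\ell_p$-subspace embeddings. arXiv:2608.14201, 2026.
- [LLW23] Y. Li, H. Lin, D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023.
- [LM15] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- [Mat96] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
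- [MWZ22] S. Mahabadi, D. P. Woodruff, S. Zhou. Adaptive sketches for robust regression with importance sampling. arXiv:2207.07822, 2022.
- [OS82] D. M. Oberlin, E. M. Stein. Mapping properties of the Radon transform. *Indiana Univ. Math. J.*, 1982.
- [Vaa79] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.
- [WD81] R. S. Wenocur, R. M. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Math.*, 1981.
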